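\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}

\title{Elementary Proofs of the Isometry Theorems\\ for No-Collision Transportation Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we give short, self-contained proofs of the theorems of Negrini and Nurbekyan on transportation distances in manifold learning. These theorems say that no-collision distances are Euclidean on the translations and on the dilations of a measure, whereas the rotations of a measure need not form a circle for the no-collision, Wasserstein, or linearized Wasserstein distance. The original proofs rest on a separate existence theorem for no-collision maps, Brenier's theorem, and Gelbrich's formula. We replace all three by a coin-tossing argument and one quadratic identity, and we read all the results on rotations off a single curve in $\R^4$. The proofs need neither compact supports nor bounds on densities. They also show that the rotations of a noncircular ellipse, with the Wasserstein distance, embed isometrically in no Hilbert space.
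\end{abstract}

\section{Introduction}

A collection of images may have many thousands of pixel coordinates and yet depend on only a few parameters, such as the position, size, or orientation of an object. Manifold learning methods such as Multidimensional Scaling try to find these parameters from a table of pairwise distances. Exact recovery requires that the chosen distance make the collection isometric to its parameter set.

Transportation distances, which treat an image as a probability measure, are natural candidates. Among the cheapest to compute are those induced by the no-collision maps of \cite{NIO}, where two measures are repeatedly cut at medians and corresponding pieces are matched. Negrini and Nurbekyan \cite{NN} proved that no-collision distances agree with the optimal transportation (OT) distances, and are Euclidean, on translation and dilation manifolds \cite[Theorems 4.1 and 4.3]{NN}. They also determined when the rotations of an ellipse or a Gaussian form a circle for the OT, linearized OT (LOT), and no-collision distances \cite[Theorems 5.4, 5.5, 5.9, and 5.11]{NN}.

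In this work, we derive these six theorems from the definitions, using two lemmas. The first says that positive definite affine maps are optimal; its proof is one line. The second says that median cuts separate almost all points. The reason is that when a cell is cut parallel to a fixed hyperplane, at most one of its two equally likely halves still crosses that hyperplane. The theorems on translations and dilations then take a few lines each, and they hold for all absolutely continuous measures with finite second moment.

For rotations, we avoid computing the Wasserstein distance at a general angle. We compare all three distances with the chords of one curve, $t\mapsto(e^{it}u,re^{2it})\in\C^2$. A tetrahedron inscribed in this curve settles the LOT and no-collision cases together, and an alternating sum over eight of its points settles the OT case.

Section~\ref{sec:prior} reviews the earlier proofs and the ideas that we borrow, and Section~\ref{sec:prelim} contains the definitions and the two lemmas. Translations and dilations are treated in Section~\ref{sec:td} and rotations in Section~\ref{sec:rot}. The latter ends with a supplement on centered ellipses, which are excluded from \cite[Theorem 5.11]{NN}.

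\section{Prior work}\label{sec:prior}

Hamm, Henscheid, and Kang \cite{HHK} proved the isometry theorems for translations and dilations in the OT setting. Hamm and Korzeniowski \cite{HK} revisited these families, and rotations, through means and covariances. For LOT, such isometries come from the compatibility of the embedding with a class of transformations \cite{MC,KKCM}.

No-collision maps were constructed by Nurbekyan, Iannantuono, and Oberman \cite[Theorem 3]{NIO}. Their proof applies to the class $\mathcal K$ of measures whose support is compact with negligible boundary and whose density is bounded above and away from zero there. In \cite[Proposition 3.5]{NN}, the measures of $\mathcal K$ are represented as random vectors on one probability space. Zhang, Wang, and Zhang \cite{ZWZ} use a binary version of this representation, as we do. They quote the shrinking of cells from \cite{NIO} and quantify it under density bounds. Halving arguments that need no density bounds are classical for median trees in statistics \cite[Chapter 20]{DGL}, and Lemma~\ref{lma:coins} is a variant of that idea.

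In \cite{NN}, the authors observe that translations and dilations carry cells to cells. They then identify the no-collision map through \cite{NIO} and obtain its optimality from Brenier's theorem \cite{Brenier}. For rotations, they evaluate Gelbrich's formulas \cite{Gelbrich} by matrix computations and test whether four rotated measures form a square. We keep their observation about cells, and also their observation that a quarter turn of an ellipse is a translated dilation of it. The simplification lies in removing the three external theorems and the matrix computations.

Our other tools are also classical, and we prove what we use. Lemma~\ref{lma:affine} is the affine case of the Knott--Smith criterion \cite{KS}; for diagonal matrices, the same square is completed in \cite{HHK}. Identity \eqref{eq:negative} is the easy half of Schoenberg's criterion \cite{Schoenberg}, which is applied to other measures in \cite[Section 8.3]{PC}. Improving a coupling by a rotation underlies the Procrustes formula for the Bures distance \cite[Theorem 1]{BJL}, and that distance is compared with its linearization in \cite{VCLK}.

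\section{Preliminaries on optimal and no-collision transportation maps}\label{sec:prelim}

Let $\cP_{ac}(\R^d)$ be the set of probability measures on $\R^d$ that have a density, and let $\cP_{ac,2}(\R^d)\supset\mathcal K$ consist of those with finite second moment. We write $T\sharp\mu$ for the image of $\mu$ under $T$, $X\sim\mu$ if $X$ has law $\mu$, and $\|X\|_p=(\E|X|^p)^{1/p}$.

\subsection{Optimal transportation}

For $p\geq1$, the Wasserstein distance is
\[
W_p(\mu,\mu')=\inf\{\|X-Y\|_p~:~X\sim\mu,\ Y\sim\mu'\}.
\]
Whenever we bound $W_p$ from above, $Y$ will be a function of $X$. Hence our proofs apply equally if the infimum is restricted to maps, as in \cite{NN}. The LOT distance with reference measure $\nu$ is
\[
W_{2,\nu}(\mu,\mu')=\|T(Z)-T'(Z)\|_2,\qquad Z\sim\nu,
\]
where $T,T'$ are the $W_2$-optimal maps from $\nu$ to $\mu,\mu'$. In our examples, the next lemma provides these maps and their uniqueness.

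\begin{lemma}\label{lma:affine}
Assume that $\|X\|_2<\infty$ and $U=v+AX$, where $v\in\R^d$ and $A$ is symmetric and positive definite. If $Y$ has the same law as $U$, then $\|Y-X\|_2\geq\|U-X\|_2$, with equality only if $Y=U$ a.s.
\end{lemma}

\begin{proof}
Since $X=A^{-1}(U-v)$, and $U,Y$ have the same first and second moments,
\[
\|Y-X\|_2^2-\|U-X\|_2^2=2\E[X\cdot(U-Y)]=2\E[A^{-1}U\cdot(U-Y)]=\|A^{-1/2}(U-Y)\|_2^2.\qedhere
\]
\end{proof}

\subsection{No-collision transportation maps}

Fix any basis $e_1,\dots,e_d$ of $\R^d$. For $\omega\in\{0,1\}^{\mathbb N}$, let $\omega|n$ be the word formed by its first $n$ digits. A \emph{slicing schedule} $\cS$ assigns a direction $s_w\in\{e_1,\dots,e_d\}$ to each finite binary word $w$ so that, for every $\omega$, each $e_j$ occurs infinitely often among the $s_{\omega|n}$. This is the hypothesis of \cite[Theorem 3.4]{NN}, written out for each nested chain of cells. We call $\cS$ \emph{axis-parallel} if the $e_j$ lie on the coordinate axes.

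The \emph{cells} of $\mu\in\cP_{ac}(\R^d)$ are given by $\Omega^\mu_\emptyset=\R^d$ and
\[
\Omega^\mu_{w0}=\Omega^\mu_w\cap\{x\cdot s_w\leq h_w\},\qquad
\Omega^\mu_{w1}=\Omega^\mu_w\cap\{x\cdot s_w>h_w\},
\]
where $h_w$ is the least number for which the two parts have equal mass. The \emph{label} $\ell^\mu(x)$ is the sequence $\omega$ with $x\in\Omega^\mu_{\omega|n}$ for all $n$. Cells of depth $n$ have mass $2^{-n}$, so $\ell^\mu\sharp\mu$ is the law $\PP$ of a sequence of fair coin tosses.

A \emph{no-collision map} from $\mu$ to $\mu'$ is a Borel map $T$ such that $T\sharp\mu=\mu'$ and $\ell^{\mu'}\circ T=\ell^\mu$ $\mu$-a.e. Its cost is the \emph{no-collision distance}
\[
W_{\cS,p}(\mu,\mu')=\|T(X)-X\|_p,\qquad X\sim\mu.
\]

\begin{remark}
In \cite{NIO,NN}, a label is stored as the ternary number with the same digits, which carries the same information. The choice of medians is also immaterial. Indeed, two lower halves of a cell are nested and have equal mass, so by induction another choice changes cells and labels only on null sets.
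\end{remark}

\begin{lemma}\label{lma:coins}
For every $\mu\in\cP_{ac}(\R^d)$ there is a Borel map $X_\mu:\{0,1\}^{\mathbb N}\to\R^d$ such that $X_\mu(\ell^\mu(x))=x$ for $\mu$-a.e.\ $x$.
\end{lemma}

\begin{proof}
Fix $j$ and $q\in\mathbb Q$, and say that a cell \emph{crosses} if it meets both $\{x\cdot e_j\leq q\}$ and $\{x\cdot e_j>q\}$. A cut in direction $e_j$ leaves at most one crossing half, and a cell that does not cross has no crossing subcells. Now follow the cells $\Omega^\mu_{\omega|n}$ with $\omega\sim\PP$. Each half is selected by a new fair toss, so the cell reached after $m$ cuts in direction $e_j$ crosses with probability at most $2^{-m}$.

Hence, for a.e.\ $\omega$ and all of the countably many pairs $(j,q)$, the cells $\Omega^\mu_{\omega|n}$ eventually lie in one of the two half-spaces. If such an $\omega$ is the label of $x$, this is the half-space containing $x$. Taking rationals on both sides of each $x\cdot e_j$, we see that the cells shrink to $x$. It remains to pick a point $z_w$ in each cell and to put $X_\mu(\omega)=\lim_n z_{\omega|n}$, or $0$ if there is no limit.
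\end{proof}

\begin{corollary}\label{crl:maps}
For $\mu,\mu'\in\cP_{ac}(\R^d)$, the map $X_{\mu'}\circ\ell^\mu$ is the $\mu$-a.e.\ unique no-collision map from $\mu$ to $\mu'$. It sends $X_\mu$ to $X_{\mu'}$, and so $W_{\cS,p}(\mu,\mu')=\|X_\mu-X_{\mu'}\|_p$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lma:coins}, the law of $(\omega,X_\mu(\omega))$ under $\PP$ is that of $(\ell^\mu(x),x)$ under $\mu$. Thus $X_\mu\sim\mu$ and $\ell^\mu(X_\mu(\omega))=\omega$ a.s., and likewise for $\mu'$. This gives all the claims except uniqueness. Finally, every no-collision map satisfies $T=X_{\mu'}\circ\ell^{\mu'}\circ T=X_{\mu'}\circ\ell^\mu$ $\mu$-a.e.
\end{proof}

\section{Translation and dilation manifolds}\label{sec:td}

We write $\theta\odot x=(\theta_1x_1,\dots,\theta_dx_d)$ and $\R^d_+=(0,\infty)^d$. The following lemma is the observation about cells from \cite{NN}.

\begin{lemma}\label{lma:cells}
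Assume that $T(x)=v+x$, or that $T(x)=v+\theta\odot x$ with $\theta\in\R^d_+$ and $\cS$ is axis-parallel. Then $T$ is the no-collision map from $\mu$ to $T\sharp\mu$ for every $\mu\in\cP_{ac}(\R^d)$.
\end{lemma}

\begin{proof}
Each $T(x)\cdot e_j$ is an increasing affine function of $x\cdot e_j$, so $T$ sends median cuts for $\mu$ to median cuts for $T\sharp\mu$. By induction $T(\Omega^\mu_w)=\Omega^{T\sharp\mu}_w$ for all $w$; that is, $T$ preserves labels.
\end{proof}

\subsection{Translation manifolds}

\begin{theorem}\label{thm:translation}
Assume that $X\sim\mu_0\in\cP_{ac,2}(\R^d)$, and denote by $\mu_\theta$ the law of $X+\theta$. Then for all schedules $\cS$, all $p\geq1$, and all $\theta,\theta'\in\R^d$,
\[
W_{\cS,p}(\mu_\theta,\mu_{\theta'})=W_p(\mu_\theta,\mu_{\theta'})=|\theta-\theta'|.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lma:cells}, the no-collision map is $x\mapsto x+\theta'-\theta$, whose cost is $|\theta-\theta'|$. No pair $Y\sim\mu_\theta$, $Y'\sim\mu_{\theta'}$ costs less, because $\|Y-Y'\|_p\geq|\E Y-\E Y'|=|\theta-\theta'|$.
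\end{proof}

\subsection{Dilation manifolds}

\begin{theorem}\label{thm:dilation}
Assume that $X\sim\mu_0\in\cP_{ac,2}(\R^d)$, denote by $\mu_\theta$ the law of $\theta\odot X$, and put $c_j=\|X_j\|_2$. Then for all axis-parallel $\cS$ and all $\theta,\theta'\in\R^d_+$,
\[
W_{\cS,2}(\mu_\theta,\mu_{\theta'})=W_2(\mu_\theta,\mu_{\theta'})=|c\odot\theta-c\odot\theta'|.
\]
\end{theorem}

\begin{proof}
The matrix $\operatorname{diag}(\theta'_j/\theta_j)$ sends $\theta\odot X$ to $\theta'\odot X$. It is the no-collision map by Lemma~\ref{lma:cells}, and it is optimal by Lemma~\ref{lma:affine}. Its cost is $\|(\theta-\theta')\odot X\|_2=|c\odot(\theta-\theta')|$.
\end{proof}

\begin{corollary}
For any set $\Theta$ of parameters, $\{\mu_\theta\}_{\theta\in\Theta}$ with the no-collision distance is an isometric copy of $\Theta$ in Theorem~\ref{thm:translation}, and of $c\odot\Theta$ in Theorem~\ref{thm:dilation}.
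\end{corollary}

\section{Rotation manifolds}\label{sec:rot}

Here, we treat ellipses and Gaussians together. Let $\nu\in\cP_{ac,2}(\R^2)$ be invariant under all rotations $R_t$ about the origin, and let $Z\sim\nu$. Fix $u\in\R^2$ and $a,b>0$, and set
\[
\mu_0=\text{law of }u+(aZ_1,bZ_2),\qquad \mu_t=R_t\sharp\mu_0,\qquad \mathcal M=\{\mu_t~:~t\in[0,2\pi]\}.
\]
If $\nu$ is uniform on the unit disk, then $\mu_0$ is uniform on the elliptical domain with center $u$ and semiaxes $a,b$. If $\nu$ is the standard Gaussian, then $\mu_0$ is the Gaussian with mean $u$ and covariance $\operatorname{diag}(a^2,b^2)$. These are the two cases in \cite{NN}. As there, $\cS$ is axis-parallel, circles carry the distance of the plane, and a point counts as a circle.

Put $A_t=R_t\operatorname{diag}(a,b)R_{-t}$ and $Y_t=R_tu+A_tZ$. Since $R_{-t}Z\sim\nu$, we have $Y_t\sim\mu_t$. Identifying $\R^2$ with $\C$ gives
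\[
Y_t=e^{it}u+\alpha Z+\beta e^{2it}\bar Z,\qquad \alpha=\frac{a+b}2,\quad\beta=\frac{a-b}2.
\]
Because $iZ\sim\nu$, we have $\E Z=\E Z^2=0$, so $1,Z,\bar Z$ are orthogonal in complex $L^2$. With $\sigma=\|Z\|_2>0$, it follows that
\begin{equation}\label{eq:curve}
\|Y_s-Y_t\|_2=|\gamma(s)-\gamma(t)|,\qquad \gamma(t)=\big(e^{it}u,\ \sigma\beta e^{2it}\big)\in\C^2.
\end{equation}
Note that $\gamma$ traces a circle if $u=0$ or $a=b$.

\begin{proposition}\label{prp:chords}
Denote by $D(s,t)=|\gamma(s)-\gamma(t)|$ the chord lengths of $\gamma$.
\begin{enumerate}
\item $W_{2,\nu}(\mu_s,\mu_t)=D(s,t)$ for all $s,t$.
\item $W_2(\mu_s,\mu_t)\leq D(s,t)$, with equality if $a=b$ or $t-s\in\frac\pi2\mathbb Z$.
\item $W_{\cS,2}(\mu_s,\mu_t)=D(s,t)$ if $a=b$ or $s,t\in\frac\pi2\mathbb Z$.
\item $W_2(\mu_0,\mu_{\pi/4})<D(0,\pi/4)$ if $a\neq b$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma~\ref{lma:affine}, $Z\mapsto Y_t$ is the unique optimal map from $\nu$ to $\mu_t$. So \eqref{eq:curve} gives part 1, as well as the inequality in part 2.

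Next, $Y_t$ is an affine function of $Y_s$ with matrix $A_tA_s^{-1}$. If $a=b$ or $t-s\in\frac\pi2\mathbb Z$, this matrix is $I$ or $R_s\operatorname{diag}(b/a,a/b)R_{-s}$, and Lemma~\ref{lma:affine} completes part 2. In the cases of part 3 it is also diagonal, and Lemma~\ref{lma:cells} applies.

Finally, replacing $Z$ by $e^{i\varphi}Z$ in $Y_0$ does not change its law. Comparing the result with $Y_{\pi/4}$ yields
\begin{align*}
W_2^2(\mu_0,\mu_{\pi/4})&\leq|u-e^{i\pi/4}u|^2+\sigma^2\alpha^2|e^{i\varphi}-1|^2+\sigma^2\beta^2|e^{-i\varphi}-i|^2\\
&=D(0,\pi/4)^2+2\sigma^2\big(\alpha^2(1-\cos\varphi)+\beta^2\sin\varphi\big).
\end{align*}
If $\beta\neq0$, the last term is negative for small $\varphi<0$.
\end{proof}

\subsection{Wasserstein distances}

\begin{theorem}\label{thm:W}
If $a=b$, then $(\mathcal M,W_2)$ is isometric to a circle. Otherwise, it has no isometric embedding in any Hilbert space, and in particular none in a circle.
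\end{theorem}

\begin{proof}
The first claim follows from part 2 of Proposition~\ref{prp:chords}. For the second, expanding the squares shows that any points $p_0,\dots,p_7$ of a Hilbert space satisfy
\begin{equation}\label{eq:negative}
\sum_{k,l=0}^7(-1)^{k+l}|p_k-p_l|^2=-2\Big|\sum_{k=0}^7(-1)^kp_k\Big|^2\leq0.
\end{equation}
For $p_k=\gamma(k\pi/4)$ both sides vanish, since $\sum_k(-e^{i\pi/4})^k=\sum_k(-i)^k=0$. Now replace each chord $|p_k-p_l|$ on the left by $W_2(\mu_{k\pi/4},\mu_{l\pi/4})$. By parts 2 and 4, the distances with a plus sign are unchanged, those with a minus sign do not increase, and at least one of the latter decreases. The sum becomes positive, so by \eqref{eq:negative} these distances cannot occur in a Hilbert space.
\end{proof}

\subsection{Linearized Wasserstein distances}

\begin{theorem}\label{thm:LOT}
If $u=0$ or $a=b$, then $(\mathcal M,W_{2,\nu})$ is isometric to a circle. Otherwise, it has no isometric embedding in the plane.
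\end{theorem}

\begin{proof}
By part 1 of Proposition~\ref{prp:chords}, the space is isometric to the image of $\gamma$, which proves the first claim. If $u\neq0$ and $\beta\neq0$, the four points $\gamma(k\pi/2)$, namely
\begin{equation}\label{eq:tetra}
(\pm u,\ \sigma\beta),\qquad(\pm iu,\ -\sigma\beta),
\end{equation}
form a nondegenerate tetrahedron, as their differences span $\C\times\R$. Distances determine the Gram matrix of these differences, and hence its rank, which is $3$. So no four points of the plane have the same distances.
\end{proof}

\subsection{No-collision distances}

\begin{theorem}\label{thm:NC}
If $a=b$, then $(\mathcal M,W_{\cS,2})$ is isometric to a circle. If $a\neq b$ and $u\neq0$, it has no isometric embedding in the plane.
\end{theorem}

\begin{proof}
By part 3 of Proposition~\ref{prp:chords}, the space is isometric to the circle $\gamma$ in the first case, and it contains a copy of the tetrahedron \eqref{eq:tetra} in the second.
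\end{proof}

This completes the proofs of the six theorems from \cite{NN}. As a supplement, we show that the hypothesis $u\neq0$ can be dropped from \cite[Theorem 5.11]{NN}.

\begin{proposition}
Assume that $u=0$ and $a\neq b$. Then $(\mathcal M,W_{\cS,2})$ is not isometric to a circle.
\end{proposition}

\begin{proof}
Take $Z=X_\nu$ and write $X_t=X_{\mu_t}$. By Corollary~\ref{crl:maps}, $\mu_t\mapsto X_t$ is an isometry into the real Hilbert space $L^2(\PP;\C)$, and Lemma~\ref{lma:cells} gives $X_0=Y_0$ and $X_{\pi/2}=Y_{\pi/2}$. Suppose that $\mathcal M$ is isometric to a circle. Distance-preserving maps between subsets of Hilbert spaces preserve affine relations, so the $X_t$ fill a round circle $\varphi\mapsto C+F\cos\varphi+G\sin\varphi$.

The function $g(\varphi)=\E[(C+F\cos\varphi+G\sin\varphi)^2]$ is a trigonometric polynomial, and its value at the point $X_t$ is $\E Y_t^2=2\alpha\beta\sigma^2e^{2it}$. Thus $|g|$ is a nonzero constant. This forces $g(\varphi)=\kappa e^{in\varphi}$, since otherwise the two extreme terms of $g$ would leave a nonconstant term in $|g|^2$. Moreover, $e^{2it}$ determines $\mu_t$, so $g$ is injective modulo $2\pi$ and $n=\pm1$.

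As $g$ takes opposite values at $X_0$ and $X_{\pi/2}$, these points are antipodal. The circle therefore has center $\alpha Z$ and radius $\sigma|\beta|$, and so
\[
\|X_{\pi/4}-\alpha Z\|_2=\sigma|\beta|=\|Y_{\pi/4}-\alpha Z\|_2.
\]
The equality case of Lemma~\ref{lma:affine} now yields $X_{\pi/4}=Y_{\pi/4}=A_{\pi/4}Z$.

Let $s$ be the direction of the first cut. Both $\nu$ and $\mu_{\pi/4}$ are centrally symmetric, so $0$ is a median of $x\cdot s$ for each. Since $Z$ and $X_{\pi/4}$ have the same label, $Z\cdot s$ and $X_{\pi/4}\cdot s=Z\cdot A_{\pi/4}s$ have the same sign a.s. But $s$ lies on a coordinate axis and $\beta\neq0$, so $A_{\pi/4}s=\alpha s+i\beta\bar s$ is not parallel to $s$. Hence the signs differ when $Z$ lies in a certain open sector. This sector has positive $\nu$-measure by rotation invariance, a contradiction.
\end{proof}

\end{document}
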